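# Trend-Chasing in Mean-Variance Robo-Advising: A Cost That Does Not Average Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robo-advising model of Capponi, Ólafsson and Zariphopoulou, recent market returns bias the risk aversion that a client reports, and this bias fades as interactions become less frequent. We ask whether its effect on the portfolio fades as well. In a Gaussian market with one economic state and zero interest, we show that it does not. What remains is governed by $\kappa$, the product of the client's sensitivity to returns and the per-period risk premium.

In the limit of high risk aversion, we compute the equilibrium portfolio for every deterministic schedule. For $\kappa\le1$, the limiting relative loss of mean-variance value is at least $2(1-e^{-\kappa})$ times the share of the horizon that follows the first update. For arbitrary risk aversion without idiosyncratic shocks, and any fixed number of periods between interactions, the loss exceeds $2\kappa$ once the time step is short enough. Finally, under continuous rebalancing, we prove an asymptotically sharp tradeoff between personalization and risk for all bounded rules that see the market only through the client's reports.

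## 1 Introduction

A robo-advisor learns about its client by asking questions, and the answers depend on how the market has recently performed. Capponi, Ólafsson and Zariphopoulou (2022), henceforth COZ, model a client who is consulted every $\phi$ periods. Her reported log risk tolerance is shifted by $\beta$ times the average unexpected return since the previous interaction. This shift has size $\beta\sigma/\sqrt\phi$, where $\sigma$ is the market volatility. Asking less often therefore gives more accurate reports, at the price of older information.

That tradeoff concerns the reports, whereas the client holds a portfolio. We ask whether the bias also averages out of the portfolio and its performance.

A simple count suggests that it does not. A market return enters the next report with weight $\beta/\phi$, and that report governs the portfolio for $\phi$ periods. Its cumulative effect on future exposure is thus $\beta$, whatever the value of $\phi$. Exposure earns a risk premium $\mu$ per period, so each market shock is followed by a further expected gain or loss of relative size about $\kappa:=\beta\mu$. We make this precise in three ways, always with one economic state, zero interest and no age trend in risk aversion.

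First, we solve for the equilibrium portfolio in the limit of high risk aversion, for any deterministic schedule and allowing for idiosyncratic shocks. For $\kappa\le1$, we bound the allocation error and the loss of value from below. These bounds depend on the schedule only through the date of the first update. Without shocks, as $\phi$ grows, the reports become exact while the portfolio tends to a sawtooth that lies below the client's correct allocation. At the parameter values of COZ, more than three quarters of the limiting per-period cost of the bias under quarterly interaction survives as $\phi\to\infty$.

Second, we show that high risk aversion is not the cause. For any risk aversion and horizon, with no shocks and a short time step, the relative loss is $c_1\kappa+c_2\beta^2\sigma^2/\phi$ to leading order. The coefficients do not depend on $\phi$, and $c_1>2$.

Third, we consider all bounded rules that use the market only through the reports, with continuous rebalancing between decision dates. Such rules may smooth the reports, limit their changes or randomize the schedule. We prove a lower bound on the risk needed to reach a given expected wealth. If the rule responds to lasting changes in risk tolerance with elasticity $\lambda$, this bound carries the factor $1+\lambda\kappa$. The factor is asymptotically sharp at every interaction frequency.

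Section 2 reviews related work and Section 3 sets up the model. Section 4 derives the limiting strategy, Section 5 presents the performance results, and Section 6 concludes. Appendices A and B contain the proofs for Sections 4 and 5.

## 2 Literature Review

The closest work is COZ. They derive the equilibrium recursion that we use, explain why trend-chasing creates a negative hedging demand, and optimize an approximate measure of report accuracy over $\phi$. We determine how much of the hedging demand and its cost depends on $\phi$. One consequence is that their relation between report error and allocation error cannot hold uniformly in the model parameters (Remark 5.2).

Liang, Strub and Wang (2023) choose interaction schedules under predictable forward preferences, for which optimal strategies are myopic. Alsabah et al. (2021) and Wang and Wong (2026) study how to learn preferences from noisy choices or scores. To our knowledge, a frequency-independent cost of return-driven reporting errors has not been identified in this literature.

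Our methods draw on time-inconsistent control (Björk and Murgoci, 2014). The representation in Lemma A.2 is the analogue, for stochastic risk aversion, of the hedge-neutral formula of Basak and Chabakauri (2010). The unperturbed differential equation in Appendix B describes the equilibrium of Björk, Murgoci and Zhou (2014). De Gennaro Aquino et al. (2025) obtain a hedging demand against changing preferences under a different criterion.

It is known that serial dependence and performance-dependent leverage affect multi-period Sharpe ratios (Lo, 2002; Goetzmann et al., 2007). Proposition 5.4 turns this effect into a bound for a whole class of advising rules. Its proof uses the Cramér–Rao argument, which Pav (2014) applied to estimation error in portfolio choice. Lemma A.1 uses the argument of Hansen and Jagannathan (1991).

## 3 Modeling Framework

We use the model in Section 5.1 of COZ with one economic state, zero interest and no age trend. This is the specification of their numerical study of personalization. References to COZ follow the numbering of the arXiv version.

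### 3.1 Market and Wealth Dynamics

Market returns are $Z_n=\mu+\sigma W_n$, where $\mu,\sigma>0$ and the $W_n$ are independent standard Gaussian variables. Set $\theta:=\mu/\sigma$ and $U_n:=\theta+W_n$. If a proportion $\pi_j$ of wealth is held in the market at time $j$, one dollar invested at time $n$ grows by the horizon $T$ to
$$G_n:=\prod_{j=n}^{T-1}(1+\pi_jZ_{j+1}),\qquad G_T:=1. \tag{3.1}$$

### 3.2 Interaction and Reported Risk Aversion

The client's actual risk aversion is $\gamma^C_n=\gamma e^{\epsilon_1+\dots+\epsilon_n}$, with $\gamma>0$. The shocks are i.i.d. and independent of the market. Each has law $\mathcal N(-\sigma_\epsilon^2/2,\sigma_\epsilon^2)$ with probability $p_\epsilon$ and is zero otherwise. Thus $\mathbb E[e^{\epsilon_1}]=1$ and $\rho:=\mathbb E[e^{-\epsilon_1}]\ge1$.

A deterministic schedule consists of interaction times $0=T_0<\dots<T_{K-1}<T$. We put $T_K:=T$, $\ell_k:=T_k-T_{k-1}$ and $\ell_{K+1}:=0$. The schedule is *periodic* if $\ell_1=\dots=\ell_K=\phi$. At time $T_k$ the client reports
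$$\xi_k=\gamma^C_{T_k}e^{-B_k},\qquad B_k:=\frac{\beta}{\ell_k}\sum_{T_{k-1}<j\le T_k}(Z_j-\mu),\qquad B_0:=0, \tag{3.2}$$
where $\beta>0$. The robo-advisor uses $\gamma_n:=\xi_k$ for $T_k\le n<T_{k+1}$. We write
$$\kappa:=\beta\mu,\qquad v:=\beta^2\sigma^2/\phi .$$
Under a periodic schedule, $v$ is the variance of the bias $B_k$, $k\geq 1$.

### 3.3 Investment Criterion and Performance Measures

A subscript $n$ on an expectation denotes conditioning on the returns and reports observed by time $n$. The equilibrium allocation $\pi_n^*$ maximizes $\mathbb E_n[G_n]-1-\frac{\gamma_n}{2}\mathrm{Var}_n(G_n)$, given the later allocations. As in Proposition 4.1 of COZ, this quadratic problem gives
$$\sigma\pi_n^*=\frac{\gamma_n^{-1}\mathbb E_n[U_{n+1}G_{n+1}]-\mathrm{Cov}_n(U_{n+1}G_{n+1},G_{n+1})}{\mathrm{Var}_n(U_{n+1}G_{n+1})}. \tag{3.3}$$

Let $\pi^C$ be the equilibrium when $\gamma_n^C$ is observed and used in place of $\gamma_n$. COZ measure report error and allocation error by
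$$\mathcal R:=\frac1T\sum_{n<T}\mathbb E\Big|\frac{\gamma_n^C}{\gamma_n}-1\Big|,\qquad \mathcal S:=\frac1T\sum_{n<T}\mathbb E\Big|\frac{\pi_n^*}{\pi_n^C}-1\Big|\in[0,\infty].$$
We also consider the relative loss $\mathcal L:=1-V/V^0$. Here $V$ is the equilibrium value of the criterion at time zero, and $V^0$ is its value when $\beta=p_\epsilon=0$. If $p_\epsilon=0$, the loss is due to the bias alone.

## 4 Optimal Investment Strategy

The recursion (3.3) can be solved explicitly in the limit of high risk aversion. The bias need not be small.

**Proposition 4.1.** *Fix a deterministic schedule and all parameters other than $\gamma$. Let $n=T_{k-1}+i$ with $0\le i<\ell_k$. As $\gamma\to\infty$, in every $L^q$ with $q<\infty$,*
$$\frac{\gamma\sigma^2}{\mu}\pi_n^*\to\frac{\gamma}{\gamma^C_{T_{k-1}}}\big(e^{B_{k-1}}-H_n\big),\qquad \frac{\gamma\sigma^2}{\mu}\pi_n^C\to\frac{\gamma}{\gamma_n^C}.$$
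*The right-hand sides do not depend on $\gamma$, and*
$$H_n:=\kappa\,\frac{\ell_{k+1}}{\ell_k}\,\rho^{\ell_k}\Big(1-\frac{\kappa}{\ell_k}\Big)^{\ell_k-i-1}\mathbb E_n[e^{B_k}]. \tag{4.1}$$

The term $e^{B_{k-1}}$ comes from the bias in the last report, while $H_n$ is the hedge against the bias in the next one. Longer intervals remove only the first of these effects.

To see this, take $p_\epsilon=0$ and a periodic schedule, and let $\phi\to\infty$. Then $e^{B_k}\to1$ in $L^1$. Outside the final interval, the limiting ratio $\pi_n^*/\pi_n^C$ therefore approaches
$$1-\kappa e^{-\kappa(1-i/\phi)}, \tag{4.2}$$
in $L^1$ and uniformly in $n$. The robo-advisor knows the client's risk aversion almost exactly, yet it underinvests, and increasingly so as the next interaction approaches.

## 5 Performance of the Robo-Advisor

### 5.1 Interaction Schedules and Personalization

Let $\alpha:=1-T_1/T$ be the share of the horizon that follows the first update.

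**Proposition 5.1.** *Assume $\kappa\le1$.*

*(i) For every deterministic schedule and all $p_\epsilon,\sigma_\epsilon$,*
$$\liminf_{\gamma\to\infty}\mathcal S\ge\tfrac12\alpha(1-e^{-\kappa}),\qquad \lim_{\gamma\to\infty}\mathcal L\ge2\alpha(1-e^{-\kappa}).$$

*(ii) Let $p_\epsilon=0$ and let the schedule be periodic with $K\ge2$. Then*
$$\lim_{\gamma\to\infty}\mathcal L=\alpha\Big(1-2e^{v/2}\big(1-\tfrac\kappa\phi\big)^\phi+e^{2v}+\eta\Big),\qquad 0\le\eta\le\tfrac12\theta^2v^2e^{2v}. \tag{5.1}$$
*As $\phi\to\infty$ with $K$ fixed,*
$$\mathcal R\to0,\qquad \lim_{\gamma\to\infty}\mathcal S\to\alpha(1-e^{-\kappa}),\qquad \lim_{\gamma\to\infty}\mathcal L\to2\alpha(1-e^{-\kappa}).$$

A schedule can lower the bounds in (i) only by postponing the first update. That amounts to forgoing ongoing personalization for part of the horizon.

The table evaluates (ii) at the monthly parameters in Figure 1 of COZ: $\mu=0.10/12$, $\sigma^2=0.04/12$ and $\beta=4$, so that $\kappa=1/30$.

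| Months between interactions | 1 | 3 | 12 | $\to\infty$ |
|---|---|---|---|---|
| Report error, $\mathcal R/\alpha$ | 18.8% | 10.7% | 5.3% | 0 |
| Loss of value, $\lim_{\gamma\to\infty}\mathcal L/\alpha$ | 12.7% | 8.5% | 7.0% | 6.6% |

**Remark 5.2.** For $p_\epsilon=0$, equation (5.7) of COZ reads $\mathcal S=\mathcal R+O(\beta^2\sigma^2/\phi^2)$. By part (ii), the implied constant cannot be uniform in $\gamma$ and $T$. In their analysis, the initial report is also biased by $\phi$ earlier returns. This does not change the limits of $\mathcal R$ and $\mathcal S$, since Proposition 4.1 holds with the same proof and that bias also tends to zero. ∎

### 5.2 The Cost of the Bias at Any Risk Aversion

We now keep $\gamma$ fixed and shorten the time step $\Delta$.

**Proposition 5.3.** *Let $p_\epsilon=0$, $\mu=\bar\mu\Delta$ and $\sigma=\bar\sigma\sqrt\Delta$. Fix $\bar\mu,\bar\sigma,\gamma,\beta>0$, the period $\phi$, and $t:=\theta^2T>0$. As $\Delta\to0$, with $T$ a multiple of $\phi$,*
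$$\mathcal L=c_1\,\beta\mu+c_2\,\frac{\beta^2\sigma^2}{\phi}+O(\Delta^{3/2}), \tag{5.2}$$
*where the error constant may depend on the fixed parameters. The coefficients, given by (B.7), depend only on $\gamma$ and $t$. For all $\gamma,t>0$,*
$$c_1>2,\qquad c_2>0.$$
*Moreover, $(c_1,c_2)\to(2,1)$ as $\gamma\to\infty$.*

Both leading terms are of order $\Delta$, but the interaction frequency affects only the second. In particular, for each fixed $\phi$ the loss exceeds $2\kappa$ when $\Delta$ is small, and no constant larger than 2 works for all $\gamma$ and $\phi$.

### 5.3 A Tradeoff between Personalization and Risk

A robo-advisor might abandon the equilibrium strategy and filter the reports instead. Call a rule *report-based* if its allocations are uniformly bounded and if each decision, both on the allocation and on when to interact, is a measurable function of the reports received so far and of randomness independent of the market. Reports are still given by (3.2).

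In this subsection the weight $\pi_n$ is maintained by continuous rebalancing within each period, as in a Black–Scholes market. Thus (3.1) is replaced by
$$G:=\exp\sum_{n<T}\big(\pi_nZ_{n+1}-\tfrac12\sigma^2\pi_n^2\big).$$

To measure personalization, suppose that the client's risk tolerance is permanently multiplied by $e^c$ just after time zero. All later reports are then multiplied by $e^{-c}$. Let $m(c)$ be the resulting value of $\log\mathbb E[G]$. If $m(0)>0$, we define the *pass-through* of the rule as
$$\lambda:=m'(0)/m(0).$$
The proof below shows that the derivative exists. A rule that ignores the reports has $\lambda=0$. A rule whose expected growth is proportional to the client's new risk tolerance has $\lambda=1$.

**Proposition 5.4.** *(i) For all $T,\gamma,p_\epsilon,\sigma_\epsilon$, every report-based rule with $\mathbb E[G]>1$ satisfies*
$$\frac{\sqrt{\mathrm{Var}(G)}}{\mathbb E[G]}\ \ge\ (1+\lambda\kappa)\,\frac{\log\mathbb E[G]}{\theta\sqrt T}. \tag{5.3}$$

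*(ii) Let $p_\epsilon=0$, and fix $\phi\ge1$, $\lambda_0\ge0$ and $m_0>0$. There are report-based rules with period $\phi$ and horizons $T\to\infty$ for which $\lambda\to\lambda_0$, $\log\mathbb E[G]\to m_0$, and the ratio of the two sides of (5.3) tends to one.*

The reason for (5.3) is that a lasting rise in risk tolerance and a sustained run of good returns produce the same reports. A rule that follows the first must also follow the second. For large $T$, the attainable factor depends on the pass-through and is the same at every interaction frequency.

## 6 Concluding Remarks

In the settings studied here, trend-chasing has two costs. It adds noise to the reports, and it makes future exposure move with current returns. Less frequent interaction reduces the first cost and leaves the second.

Our bounds do not apply to a robo-advisor that corrects reports using the returns it observes. If $\beta$ is known, replacing $\xi_k$ by $\xi_ke^{B_k}$ removes both costs. For large $\phi$ this departs very little from the client's stated wishes, yet under the conditions of Proposition 5.1(ii) it recovers a share of value that does not vanish.

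We have not treated schedules triggered directly by market returns, or several economic states. Our performance statements concern means and variances, and we make no claim about expected utility.

## Appendix A. Proofs and Auxiliary Results for Section 4

Set $Q_n:=\prod_{j=n+1}^T(1-\theta W_j)$. The following two lemmas hold both in the robo-advisor's filtration and in the one that also reveals the shocks.

**Lemma A.1.** *Suppose that each $1/\gamma_n$ has moments of all orders. Then (3.3) is well defined, each $\pi_n^*$ has moments of all orders, and*
$$\mathrm{Var}_n(U_{n+1}G_{n+1})\ge(1+\theta^2)^{-T}.$$

*Proof.* We use backward induction. For every constant $p$, we have $\mathbb E[(1-\theta W_j)(1+pU_j)]=1$. Hence $\mathbb E_{n+1}[Q_{n+1}G_{n+1}]=1$, and
$$\mathrm{Cov}_n(U_{n+1}G_{n+1},\,W_{n+1}Q_{n+1})=\mathbb E[U_{n+1}W_{n+1}]=1.$$
Since $\mathrm{Var}_n(W_{n+1}Q_{n+1})=(1+\theta^2)^{T-n-1}$, the bound follows from the Cauchy–Schwarz inequality. Hölder's inequality applied to (3.3) then gives the moments of $\pi_n^*$. ∎

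**Lemma A.2.** *Let $\gamma_n=\gamma/f_n$, where $f$ is positive, adapted, has moments of all orders and does not depend on $\gamma$. As $\gamma\to\infty$, we have $\gamma\sigma\pi_n^*/\theta\to P_n$ and $\gamma(G_n-1)\to\Gamma_n$ in every $L^q$, $q<\infty$, where*
$$P_n=f_n-\theta\sum_{j=n+1}^{T-1}\mathbb E_n[W_{n+1}Q_{n+1}f_j],\qquad \Gamma_n=\theta\sum_{j=n}^{T-1}P_jU_{j+1}. \tag{A.1}$$
*Furthermore, $A_n:=\mathbb E_n[\Gamma_n]=\theta^2\sum_{j=n}^{T-1}\mathbb E_n[Q_nf_j]$.*

*Proof.* Suppose that the claims hold from time $n+1$ on. Then $G_{n+1}\to1$, so the denominator in (3.3) tends to one in every $L^q$. By Lemma A.1, so does its reciprocal. Multiplying (3.3) by $\gamma$ gives the limit
$$\theta P_n=\theta f_n-\mathrm{Cov}_n(U_{n+1},\Gamma_{n+1})=\theta f_n-\mathbb E_n[W_{n+1}A_{n+1}]. \tag{A.2}$$
This is the formula for $P_n$, and the limit of $\gamma(G_n-1)$ follows from (3.1). Finally,
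$$A_n=\theta^2P_n+\mathbb E_n[A_{n+1}]=\theta^2f_n+\mathbb E_n[(1-\theta W_{n+1})A_{n+1}],$$
which gives the formula for $A_n$. ∎

**Proof of Proposition 4.1.** For $\pi^C$, the process $f$ is independent of the market, so the sum in the formula for $P_n$ vanishes.

For $\pi^*$, the variable $f_j$ involves $W_{n+1}$ only if $T_k\le j<T_{k+1}$, and all other terms vanish. For these $\ell_{k+1}$ indices, $f_j=(\gamma/\gamma^C_{T_k})e^{B_k}$. Returns and reports reveal $\gamma^C_{T_{k-1}}$ but no later shocks, so
$$\mathbb E_n[\gamma/\gamma^C_{T_k}]=\rho^{\ell_k}\gamma/\gamma^C_{T_{k-1}}.$$
With $s:=\beta\sigma/\ell_k$, we have $\theta s=\kappa/\ell_k$ and
$$\mathbb E[W_1e^{sW_1}]=s\,\mathbb E[e^{sW_1}],\qquad \mathbb E[(1-\theta W_1)e^{sW_1}]=\Big(1-\frac\kappa{\ell_k}\Big)\mathbb E[e^{sW_1}]. \tag{A.3}$$
Apply the first identity to $W_{n+1}$, and the second to the remaining $\ell_k-i-1$ returns in $B_k$. This yields (4.1). ∎

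## Appendix B. Proofs and Auxiliary Results for Section 5

### B.1 Proof of Proposition 5.1

*Allocation error.* For $T_{k-1}\le n<T_k$, Proposition 4.1 gives
$$\frac{\pi_n^*}{\pi_n^C}\to\frac{\gamma_n^C}{\gamma^C_{T_{k-1}}}\big(e^{B_{k-1}}-H_n\big)\quad\text{in probability}.$$
The ratio of risk aversions has mean one. This ratio, $B_{k-1}$ and $H_n$ are independent. Also $H_n\ge0$ and $\mathbb P(B_{k-1}\le0)\ge\frac12$. Fatou's lemma and Jensen's inequality therefore give
$$\liminf_{\gamma\to\infty}\mathbb E\Big|\frac{\pi_n^*}{\pi_n^C}-1\Big|\ge\mathbb E\big|e^{B_{k-1}}-1-\mathbb E[H_n]\big|\ge\tfrac12\mathbb E[H_n].$$
Summing the geometric series in (4.1),
$$\sum_{T_{k-1}\le n<T_k}\mathbb E[H_n]=\ell_{k+1}\rho^{\ell_k}\mathbb E[e^{B_k}]\Big(1-\big(1-\tfrac\kappa{\ell_k}\big)^{\ell_k}\Big)\ge\ell_{k+1}(1-e^{-\kappa}).$$
Since $\sum_{k\ge1}\ell_{k+1}=\alpha T$, the first bound in (i) follows.

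*Loss of value.* By Lemma A.2, $\gamma V\to A_0-\frac12\mathrm{Var}(\Gamma_0)$ and $\gamma V^0\to\theta^2T/2$. The martingale $\mathbb E_n[\Gamma_0]$ has increments
$$D_{n+1}=\theta P_nW_{n+1}+A_{n+1}-\mathbb E_n[A_{n+1}].$$
By (A.2), $\mathbb E_n[W_{n+1}D_{n+1}]=\theta f_n$. Setting $r_n:=\mathbb E[(D_{n+1}-\theta f_nW_{n+1})^2]$, we obtain
$$\lim_{\gamma\to\infty}\gamma V=\frac{\theta^2}{2}\sum_{n<T}\big(2\mathbb E[Q_0f_n]-\mathbb E[f_n^2]\big)-\frac12\sum_{n<T}r_n. \tag{B.1}$$

For $n<T_1$, the summand in the first sum equals one. For $T_k\le n<T_{k+1}$ with $k\ge1$, put $\bar f:=\mathbb E[f_n]\ge1$. By (A.3), $\mathbb E[Q_0f_n]=\bar f(1-\kappa/\ell_k)^{\ell_k}$. The summand is then at most $2\bar fe^{-\kappa}-\bar f^2\le2e^{-\kappa}-1$. This completes the proof of (i).

*Periodic schedules.* In (ii), we have $\bar f=e^{v/2}$ and $\mathbb E[f_n^2]=e^{2v}$ for $n\ge\phi$. In the final interval, $r_n=0$.

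For $n=(k-1)\phi+i$ with $k<K$, put $s:=\beta\sigma/\phi$. Up to a term known at time $n$, the variable $A_{n+1}$ equals
$$\theta^2\phi\,(1-\kappa/\phi)^{\phi-i-1}\,\mathbb E_n[e^{B_k}]\,e^{sW_{n+1}-s^2/2}.$$
Subtracting its conditional mean and its projection on $W_{n+1}$ gives
$$r_n=\theta^4\phi^2(1-\kappa/\phi)^{2(\phi-i-1)}e^{v+is^2}\big(e^{s^2}-1-s^2\big)\le\tfrac12\theta^4v^2e^{2v},$$
where we used $\phi s^2=v$. Equation (B.1) now yields (5.1) and its limit.

Next, $\mathcal R=\alpha\,\mathbb E|e^{B_1}-1|\to0$. Since $\pi^C$ is deterministic, $\pi_n^*/\pi_n^C$ converges in $L^1$ as $\gamma\to\infty$. By (4.2), and because $H_n=0$ in the final interval, the limit of $\mathcal S$ tends to $\alpha\int_0^1\kappa e^{-\kappa(1-x)}dx=\alpha(1-e^{-\kappa})$. ∎

### B.2 Proof of Proposition 5.3

Put $u:=1/\gamma$ and $\omega:=\beta\bar\sigma^2/\bar\mu$. Then $\theta$ is proportional to $\sqrt\Delta$, and
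$$\beta\sigma=\omega\theta,\qquad \kappa=\omega\theta^2,\qquad v=\omega^2\theta^2/\phi.$$

Let $z_n=(a_n,b_n):=(\mathbb E_n[G_n],\mathbb E_n[G_n^2])$, and define
$$M:=\mathbb E_n\big[(a_{n+1},\,U_{n+1}a_{n+1},\,b_{n+1},\,U_{n+1}b_{n+1},\,U_{n+1}^2b_{n+1})\big].$$
If the current risk tolerance is $u'$, then (3.3) says that $z_n=\Phi(M,u')$, where
$$\Phi(M,u'):=\big(M_1+pM_2,\ M_3+2pM_4+p^2M_5\big),\qquad p:=\frac{(u'+M_1)M_2-M_4}{M_5-M_2^2}.$$
By Lemma A.1, the denominator is at least $e^{-t}$.

If $z_{n+1}=z=(a,b)$ is known at time $n$, this map reduces to
$$\Psi(z,u'):=z+\theta^2\big(ay_\theta,\ b(2y_\theta+(1+\theta^2)y_\theta^2)\big),\qquad y_\theta:=\frac{(u'+a)a-b}{b+\theta^2(b-a^2)}.$$
Write $y:=y_0$ and $F(z,u'):=(ay,\,b(2y+y^2))$.

The map $\Psi$ multiplies $a$ by $\mathbb E[1+pU_1]$ and $b$ by $\mathbb E[(1+pU_1)^2]\ge(1+\theta^2)^{-1}$. In particular, it preserves the inequality $b\ge a^2$. Let $z$ satisfy this inequality and lie in a compact set $\mathcal K\subset\{b>0\}$. Then all denominators in the iterate $\Psi^\phi$ are bounded below, uniformly in $u'>0$ and $\theta\le1$. Consequently,
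$$\Psi^\phi(z,u')=z+\phi\theta^2F(z,u')+O(\theta^4), \tag{B.2}$$
and the same holds for derivatives up to third order, with constants that grow polynomially in $u'$.

We next allow for a small random terminal perturbation. Define the linear map $J(z,u')$ by
$$J(e_1,e_2):=\big(ye_1+aj,\ 2ye_2+2b(1+y)j\big),\qquad j:=\frac{(u'+a)e_1-e_2}{b}.$$

**Lemma B.1.** *There are $q\geq 2$ and $d$, depending only on $\phi$, with the following property. Label the dates of one interval by $0,\dots,\phi$, and condition on its risk tolerance $u'$. Suppose that $z_\phi=z+\theta^3\zeta$, where $z\in\mathcal K$ satisfies $b\ge a^2$, and $\zeta$ is a centered function of $W_1,\dots,W_\phi$ with $\|\zeta\|_q\le C_0$. Then*
$$z_0=\Psi^\phi(z,u')+\theta^4J(z,u')\sum_{i=1}^\phi\mathbb E[W_i\zeta]+O\big(\theta^5(1+u')^d\big),$$
*with a constant depending only on $\phi,t,\mathcal K$ and $C_0$.*

*Proof.* Write $z_i=\Psi^{\phi-i}(z,u')+\theta^3\zeta_i$. At each step, we expand $\Phi$ around the vector $M$ that corresponds to $\zeta_{i+1}=0$. The denominators $D$ and $D'$ at the two points are bounded below. The identity
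$$\frac1{D'}=\frac1D-\frac{D'-D}{D^2}+\frac{(D'-D)^2}{D^2D'}$$
then shows that the second-order remainder is at most $\theta^6$ times a polynomial in $u'$ and $\mathbb E_i[(1+W_{i+1}^2)|\zeta_{i+1}|]$.

At the base point, $M=(a,\theta a,b,\theta b,(1+\theta^2)b)$ and $p=\theta y+O(\theta^3)$, where $(a,b)=\Psi^{\phi-i-1}(z,u')$. With $(e_1,e_2):=\mathbb E_i[W_{i+1}\zeta_{i+1}]$, the first variations in the direction $\zeta_{i+1}$ are
$$(\delta M_1,\delta M_3)=\mathbb E_i[\zeta_{i+1}],\qquad (\delta M_2,\delta M_4)=(e_1,e_2)+O(\theta),\qquad \delta p=j+O(\theta).$$
We substitute these into
$$\delta\Phi=\big(\delta M_1+p\,\delta M_2+M_2\,\delta p,\ \ \delta M_3+2p\,\delta M_4+p^2\delta M_5+2(M_4+pM_5)\,\delta p\big).$$
Since $\Psi^{\phi-i-1}(z,u')=z+O(\theta^2)$, this gives
$$\zeta_i=\mathbb E_i[\zeta_{i+1}]+\theta J(z,u')\,\mathbb E_i[W_{i+1}\zeta_{i+1}]+\theta^2R_i, \tag{B.3}$$
where $|R_i|\le C\big(1+u'+\mathbb E_i[|\zeta_{i+1}|^2]^{1/2}\big)^{d_0}$ for an absolute constant $d_0\ge3$.

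Thus $\|\zeta_i\|_r\le C(1+u'+\|\zeta_{i+1}\|_{rd_0})^{d_0}$ for $r\ge2$. Taking $q:=2d_0^\phi$, all $\zeta_i$ and $R_i$ are bounded in $L^2$ by a polynomial in $u'$. Iterating (B.3) gives $\zeta_i=\mathbb E_i[\zeta]+O(\theta)$ in $L^2$, and hence $\mathbb E[W_i\zeta_i]=\mathbb E[W_i\zeta]+O(\theta)$. Taking expectations in (B.3) and summing over $i$ proves the lemma. ∎

*Step 1: The unbiased limit.* Consider $\dot z=F(z,u)$ with $z(0)=(1,1)$. In the coordinates $x:=\log a$ and $\Lambda:=\log(b/a^2)$, this reads
$$\dot x=y,\qquad \dot\Lambda=y^2,\qquad y=(1+ue^{-x})e^{-\Lambda}-1.$$
The derivative of $b/a$ is $(u+a)\dot x$. Hence, along the solution,
$$\frac ba=h(x):=e^x+ux,\qquad y=\frac{u(1-x)}{h(x)},\qquad w:=\frac{ua}{b}=\frac u{h(x)}.$$
The solution therefore exists for all times, $x$ increases within $[0,1)$, and $y$ is positive and decreasing. The value $a-1-(b-a^2)/(2u)$ equals
$$\bar V(x):=e^x(1-x/2)-1,$$
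which is positive for $0<x<1$.

*Step 2: The perturbation equation.* Since $p_\epsilon=0$, the pair $z_{k\phi}$ is a function of $B_k$ alone. Write $z_{k\phi}=z^{(k)}+\theta^3\zeta^{(k)}$ with $z^{(k)}:=\mathbb E[z_{k\phi}]$. Then $z^{(K)}=(1,1)$ and $\zeta^{(K)}=0$. By Jensen's inequality, each $z^{(k)}$ satisfies $b\ge a^2$.

Let $\partial$ denote differentiation in $\log u'$ at $u'=u$. Choose a compact neighborhood $\mathcal K\subset\{b>0\}$ of the path $z([0,t])$, and set
$$C_0:=1+\omega\sup_{\mathcal K}|\partial F|\,\|W_1+\dots+W_\phi\|_q.$$
Suppose that $z^{(k+1)}\in\mathcal K$ and $\|\zeta^{(k+1)}\|_q\le C_0$, and likewise for all later indices. Apply Lemma B.1 with $u'=ue^{B_k}$, and expand in $B_k$ using (B.2). For $k\ge1$, we obtain
$$\zeta^{(k)}=\omega\,\partial F(z^{(k+1)})\sum_{(k-1)\phi<i\le k\phi}W_i+O(\theta)\quad\text{in }L^q. \tag{B.4}$$
Thus $\|\zeta^{(k)}\|_q\le C_0$ once $\theta$ is small, uniformly in $k$. Taking expectations in Lemma B.1, and using (B.4) for $\zeta^{(k+1)}$, gives
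$$z^{(k)}=\Psi^\phi(z^{(k+1)},u)+\phi\theta^2g(z^{(k+1)})+O(\theta^5),\qquad g:=\kappa J\partial F+\tfrac v2\,\partial^2F. \tag{B.5}$$
For the two indices $k=0$ and $k=K-1$, the error is $O(\theta^4)$ instead.

Since $g=O(\theta^2)$, equation (B.5) is an Euler scheme for $\dot z=F$ with step $\phi\theta^2$ and local error $O(\theta^4)$. By Gronwall's inequality, it remains within $O(\theta^2)$ of the solution. It therefore stays in $\mathcal K$, which closes the induction.

The moments for $\beta=0$ satisfy (B.5) with $g=0$ and no error. We subtract the two recursions and linearize, which adds an error $O(\theta^6)$ per interval. There are $O(\theta^{-2})$ intervals. A second use of Gronwall's inequality shows that the biased and unbiased moments at date zero differ by $\delta z(t)+O(\theta^3)$, where
$$\delta\dot z=D_zF\,\delta z+g,\qquad \delta z(0)=0. \tag{B.6}$$

*Step 3: The coefficients.* Direct calculation gives
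$$\partial F=w\big(a,\,2b(1+y)\big),\qquad \partial^2F=w\big(a,\,2b(1+y+w)\big),\qquad J\partial F=w\big(-a,\,2b(y^2-1)\big).$$
In the coordinates $(x,\Lambda)$, the forcing term is therefore
$$(g_1,g_2)=\kappa\,(-w,\ 2wy^2)+v\,(w/2,\ wy+w^2),$$
and (B.6) becomes
$$\delta\dot x=\delta y+g_1,\qquad \delta\dot\Lambda=2y\,\delta y+g_2,\qquad \delta y=-w\,\delta x-(1+y)\,\delta\Lambda.$$

Set $N:=\delta\Lambda-y\,\delta x$. Since $\dot y=-wy-(1+y)y^2$ and $\dot h=hy(1+y)$, the system becomes triangular:
$$\frac{d}{dt}(hN)=h(g_2-yg_1),\qquad \frac{d}{dt}\Big(\frac{\delta x}{y}\Big)=\frac{g_1-(1+y)N}{y}.$$
The first variation of the value is $\frac b{2u}(2y\,\delta x-\delta\Lambda)=-\frac b{2u}(N-y\,\delta x)$.

We now use $x$ as the variable of integration and evaluate at $x=x(t)$. This gives (5.2), where each coefficient has the form
$$c=\frac{e^xh(x)}{2u\bar V(x)}\Big[N(x)+y(x)^2\int_0^x\frac{(1+y)N-g_1}{y^2}\,ds\Big],\qquad N(x)=\frac1{h(x)}\int_0^xh\Big(\frac{g_2}y-g_1\Big)ds. \tag{B.7}$$
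Here $(g_1,g_2)=(-w,2wy^2)$ for $c_1$, and $(g_1,g_2)=(w/2,\,wy+w^2)$ for $c_2$.

*Step 4: The inequalities.* The integrand defining $N$ is $u(1+2y(s))$ for $c_1$ and $u(\frac12+\frac1{1-s})$ for $c_2$. So $N>0$ in both cases. Put
$$\chi(s):=\frac{h(s)}{h(x)}\Big(\frac{1-x}{1-s}\Big)^2\le1.$$
Dropping the positive term $(1+y)N$ from (B.7) gives
$$2e^{-x}\bar V\,c_1>\int_0^x(1+2y+\chi)\,ds,\qquad 2e^{-x}\bar V\,c_2>\int_0^x\Big(\frac1{1-s}+\frac{1-\chi}2\Big)ds>0. \tag{B.8}$$

The function $h$ is convex, and $h'/h=1+y$. Hence, for $0\le s\le x$,
$$\frac{h(s)}{h(x)}\ge1-(x-s)(1+y(x))\ge1-x-y(s).$$
It follows that $1+2y+\chi\ge1+(1-x)^3/(1-s)^2$. Integrating, and using $e^{-x}\ge1-x+x^2/2-x^3/6$, we find
$$2e^{-x}\bar V\,c_1>2x-2x^2+x^3>4\big(1-\tfrac x2-e^{-x}\big)=4e^{-x}\bar V.$$
Thus $c_1>2$.

Finally, let $u\to0$. Then $x\le ut\to0$, and $y\to0$ and $\chi\to1$ uniformly. The terms dropped in (B.8) are $O(x^2)$, while $2e^{-x}\bar V\sim x$. Hence $(c_1,c_2)\to(2,1)$. ∎

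### B.3 Proof of Proposition 5.4

*(i)* Let $X_n:=Z_n-\mu$, and write $\pi_n(X;c)$ for the allocation under the shift $c$. Adding a constant $\delta$ to every $X_n$ adds $\beta\delta$ to every $B_k$ with $k\ge1$, whatever the interval lengths. By induction over time, this produces the same interaction times, reports and allocations as the shift $c=\beta\delta$. That is,
$$\pi_n(X+\delta\mathbf 1;0)=\pi_n(X;\beta\delta).$$

Define
$$G(s,c):=\exp\sum_{n<T}\Big(\pi_n(X;c)(s+X_{n+1})-\tfrac12\sigma^2\pi_n(X;c)^2\Big),\qquad \Theta(s,c):=\log\mathbb E[G(s,c)],$$
so that $m(c)=\Theta(\mu,c)$. The identity above and a Gaussian change of measure give
$$e^{\Theta(s+\delta,\,\beta\delta)}=\mathbb E\Big[G(s,0)\exp\Big(\frac\delta{\sigma^2}\sum_{n=1}^TX_n-\frac{T\delta^2}{2\sigma^2}\Big)\Big].$$
Because the allocations are bounded, the right-hand side is smooth in $(s,\delta)$. Hence $\Theta$ is smooth. Differentiating at $(s,\delta)=(\mu,0)$ and applying the Cauchy–Schwarz inequality,
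$$\partial_s\Theta(\mu,0)+\beta m'(0)=\frac{\mathrm{Cov}(G,\sum_nX_n)}{\sigma^2\,\mathbb E[G]}\le\frac{\sqrt T}{\sigma}\,\frac{\sqrt{\mathrm{Var}(G)}}{\mathbb E[G]}. \tag{B.9}$$

By Hölder's inequality, $s\mapsto\Theta(s,0)$ is convex. It vanishes at zero, because $G(0,0)$ is the terminal value of a martingale started at one. Therefore $\mu\,\partial_s\Theta(\mu,0)\ge m(0)$. Multiplying (B.9) by $\mu$ proves (5.3).

*(ii)* Choose a smooth function $\psi$, bounded together with its first two derivatives, such that $\psi(0)=1$ and $\psi'(0)=\lambda_0$. Divide the horizon into $K$ batches of length $\ell:=\phi K^2$, so that $T=\phi K^3$, and let $K\to\infty$.

Let $S_k$ be the sum of the $X_n$ over batch $k$. The geometric mean of the reports received in $((k-1)\ell,k\ell]$ is $\gamma e^{-c-\beta S_k/\ell}$. The following rule is therefore report-based: hold $m_0/(\mu T)$ during the first batch, and
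$$\pi_n=\frac{m_0}{\mu T}\,\psi\big(c+\beta S_k/\ell\big)$$
during batch $k+1$.

For $c=0$, Taylor's formula gives, in every $L^q$,
$$\psi(\beta S_k/\ell)\,(\ell\mu+S_{k+1})=\ell\mu+\lambda_0\kappa S_k+S_{k+1}+O(1).$$
When we sum over $k$, the errors and the boundary term are $O(K+\sqrt\ell)=o(\sqrt T)$. Hence, in every $L^q$,
$$\log G=m_0+\frac{m_0(1+\lambda_0\kappa)}{\mu T}\sum_{n=1}^TX_n+o(T^{-1/2}).$$
Since $|\pi_n|=O(1/T)$, the variable $G$ is bounded in every $L^q$. It follows that $e^{-m_0}G=1+(\log G-m_0)+O(1/T)$ in $L^2$. Consequently,
$$\log\mathbb E[G]\to m_0,\qquad \theta\sqrt T\,\frac{\sqrt{\mathrm{Var}(G)}}{\mathbb E[G]}\to m_0(1+\lambda_0\kappa).$$

Finally, at $c=0$ we have $\sum_n\partial_c\pi_n\,(Z_{n+1}-\sigma^2\pi_n)\to m_0\lambda_0$ in $L^2$. Differentiating under the expectation gives $m'(0)\to m_0\lambda_0$, and so $\lambda\to\lambda_0$. ∎
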